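# Sharp Acceleration Exponents of Double Inertial Methods with Constant Parameters for Finite Families of Proximal Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the double inertial Mann method with constant parameters, applied in cyclic order to $m\ge2$ proximal mappings with a common fixed point in a real Hilbert space. Each of its two extrapolations may use $k$ past differences. Under a quadratic growth condition with constant $\kappa\ge m^3$, the best worst-case number of iterations per digit of accuracy has exact order $m\kappa^{\alpha}$, with constants depending only on $k$. We determine $\alpha$ for all $m$ and $k$. It equals $1/2$ if and only if $m\le2k$. For larger families it equals $2/3,\ 5/9,\ 9/17,\ 13/25,\dots$ for $k=1,2,3,4,\dots$. For $k=1$ and fixed $m\ge3$, every fixed value above $m/2$ of the inner inertial parameter attains the exponent $2/3$, while values bounded by a number below $m/2$ give no acceleration.

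*2020 Mathematics Subject Classification:* 47H09, 47J25, 65K15, 90C25.

*Key words and phrases:* Double inertial method, Common fixed point problem, Cyclic control, Proximal mapping, Acceleration.

## 1. Introduction

Many problems in optimization and image recovery ask for a point that meets several requirements, each of which is easy to handle alone. Convex feasibility problems and systems of variational inequalities are typical cases. Given mappings $\Phi_1,\dots,\Phi_m$ on a real Hilbert space $\Sigma$, the Common Fixed Point Problem is to find

$$\zeta^*\in S=\bigcap_{i=1}^m\operatorname{Fix}(\Phi_i).\tag{1}$$

The classical approach applies one mapping per iteration in cyclic order [2, 4]. It converges slowly on ill-conditioned problems.

Inertial extrapolation, which goes back to Polyak [17] and to Alvarez and Attouch [1], is the usual remedy. Dong et al. [6] studied Mann iterations with two extrapolations, each using several past differences. Singh and Chandok [18] combined double inertia with an extragradient step. Recently, Patel and Shukla [15] extended their method to a finite family of quasi-nonexpansive mappings under cyclic control. With constant parameters, its fixed point part is

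$$\zeta_{n+1}=(1-\beta)\big(\zeta_n+\mu(\zeta_n-\zeta_{n-1})\big)+\beta\,\Phi_{i(n)}\big(\zeta_n+\lambda(\zeta_n-\zeta_{n-1})\big).\tag{2}$$

They allow $\lambda\le1$ and $\mu$ close to $1$, and their theorem concerns weak convergence. This leaves open how much speed the inertial terms can provide, and whether the second one adds anything.

For one smooth strongly convex function with condition number $\kappa$, such questions are well understood. Nesterov's method needs $O(\sqrt\kappa)$ iterations per digit. Goujaud, Taylor and Dieuleveut [7] proved that the heavy-ball method does not accelerate. Pasechnyuk-Vilensky and Takáč [14] showed that Nesterov's order requires, asymptotically, an extrapolation of at least half a step. For $m$ functions one can evaluate all gradients at the same point and accelerate their average, at a cost of $O(m\sqrt\kappa)$ evaluations per digit [11]. Scheme (2) is different, because the point and the mapping both change at every iteration. Incremental methods with momentum are discussed in [4, 8], but we know of no published determination of their optimal rates.

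We determine the optimal rate of (2), and of all its multi-step versions with constant parameters, for proximal mappings that have a common fixed point and satisfy a quadratic growth condition with constant $\kappa$. For extrapolations of depth $k\ge1$, put

$$E_k=\begin{cases}2,&k=1,\\ 2\lfloor (k+1)^2/4\rfloor+1,&k\ge2,\end{cases}\qquad \alpha=\alpha(m,k)=\begin{cases}\dfrac12,&m\le2k,\\[2mm] \dfrac{E_k}{2E_k-1},&m>2k.\end{cases}\tag{3}$$

Our contributions in this setting are the following.

1. We construct parameters that need $O(m\kappa^\alpha)$ iterations per digit. For $\kappa\ge m^3$, no real parameters do better. In particular, Nesterov's order is attainable exactly when the number $2k$ of inertial terms is at least the number of mappings.
2. For fixed $m\ge3$, scheme (2) attains the order $\kappa^{2/3}$. Its single inertial cases $\lambda=\mu$, $\lambda=0$ and $\mu=0$ need order $\kappa$, and so does the whole range $\lambda\le1$. The threshold for acceleration is $\lambda=m/2$.

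The upper bounds include metric projections and convex gradient steps. The lower bounds concern the class of proximal mappings, and are not claimed for projections alone or for variable parameters.

Several tools are borrowed. The upper bound uses the multipliers of Zames and Falb [19], brought to optimization by Lessard, Recht and Packard [9]. Geometrically spaced damping rates appear in the aggregated momentum method [10]. Rotating orbits serve as counterexamples in [7, 14, 16], and Lemma 3.8(c) is the cyclic version of the phase condition in [14]. The lower bound also uses a form of Bode's relation between gain and phase [5]. The exponents (3) come from an additional phase constraint, which cyclic control imposes between different frequencies.

Section 2 collects the preliminary facts. Section 3 contains the algorithm, the main theorems and their proofs. Section 4 gives examples and is followed by a short conclusion.

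## 2. Preliminaries

We write $P_{\mathcal E}$ for the projection onto a nonempty closed convex set $\mathcal E$, $d(x,\mathcal E)$ for the distance to it, and $\iota_{\mathcal E}$ for its indicator function. The imaginary unit is $\mathrm i$.

Let $h:\Sigma\to[0,\infty]$ be proper, convex and lower semicontinuous. The *proximal mapping* $\operatorname{prox}_h$ sends $x$ to the minimizer of $h+\frac12\|x-\cdot\|^2$. The minimum value $f(x)$ is the *envelope* of $h$. We have $p=\operatorname{prox}_h(x)$ if and only if

$$h(p)-h(y)\le\langle x-p,\,p-y\rangle\qquad\forall y\in\operatorname{dom}h.\tag{4}$$

This mapping is nonexpansive, and its fixed points are the minimizers of $h$ [3].

**Lemma 2.1** ([3, 12]). *Let $\Phi_1,\dots,\Phi_m$ be nonexpansive with $S\neq\emptyset$. Suppose $\|x_n-y\|$ converges for every $y\in S$, and $x_n-\Phi_i(x_n)\to0$ for every $i$. Then $\{x_n\}$ converges weakly to a point of $S$.*

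Let $(u_n)_{n\in\mathbb Z}$ vanish for all sufficiently negative $n$. A real power series $P(w)=\sum_{l\ge0}P_lw^l$ acts on it by $(Pu)_n=\sum_lP_lu_{n-l}$. The next lemma is Parseval's identity for the sequence truncated at $\bar n$, in the complexification of $\Sigma$.

**Lemma 2.2.** *Let $P$ be analytic near $\{|w|\le r\}$. On the circle $w=re^{\mathrm i\varphi}$ put $d\mathfrak m=\frac1{2\pi}\|\sum_{n\le\bar n}u_nw^n\|^2d\varphi$. Then*

$$\sum_{n\le\bar n}r^{2n}\langle u_n,(Pu)_n\rangle=\int\operatorname{Re}P\,d\mathfrak m,\qquad\sum_{n\le\bar n}r^{2n}\|(Pu)_n\|^2\le\int|P|^2d\mathfrak m .$$

For a nonzero polynomial $P(s)=a\prod_\xi(s-\xi)$, let $n_P(u)$ count the zeros with $|\xi|\le e^u$, with multiplicity, and put

$$P^*(u)=\log|a|+\sum_\xi\max\{u,\log|\xi|\}.$$

This function is convex and piecewise linear, with slope $n_P$. Jensen's formula and the triangle inequality give the following.

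**Lemma 2.3.** *If $\deg P\le d$, then $P^*(u)\le\log\max_{|s|=e^u}|P(s)|\le P^*(u)+d\log2$. If also $|u-\log|\xi||\ge1$ for all zeros $\xi$, then $\big|\log|P(s)|-P^*(u)\big|\le d\log 2$ on $|s|=e^u$.*

## 3. Main Results

Throughout, $m\ge2$, $k\ge1$ and $\kappa\ge2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line. The same applies to the constants implicit in $O(\cdot)$ and $\asymp$.

**Condition 3.1.**

- (C1) $\Phi_i=\operatorname{prox}_{h_i}$ for $1\le i\le m$, where $h_i:\Sigma\to[0,\infty]$ is proper, convex and lower semicontinuous, with envelope $f_i$.
- (C2) The functions $h_i$ have a common zero. Thus $S$ is the set of their common zeros.
- (C3) $d(x,S)^2\le\frac{2\kappa}{m}\sum_{i=1}^mf_i(x)$ for all $x\in\Sigma$.

**Algorithm 3.2.** *Choose real numbers $\beta,\mu_1,\dots,\mu_k,\lambda_1,\dots,\lambda_k$ and points $\zeta_{-k},\dots,\zeta_0\in\Sigma$. For $n=0,1,\dots$ put $i(n)=(n\bmod m)+1$ and perform the following steps.*

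*Step 1:*

$$\varpi_n=\zeta_n+\sum_{l=1}^k\mu_l(\zeta_{n-l+1}-\zeta_{n-l}),\qquad\eta_n=\zeta_n+\sum_{l=1}^k\lambda_l(\zeta_{n-l+1}-\zeta_{n-l}).$$

*Step 2:*

$$\zeta_{n+1}=(1-\beta)\varpi_n+\beta\,\Phi_{i(n)}(\eta_n).$$

For given parameters, let $\rho$ be the supremum of $\limsup_n d(\zeta_n,S)^{1/n}$ over all spaces, all families satisfying Condition 3.1 and all initial points. Put $T=1/(1-\rho)$ if $\rho<1$, and $T=\infty$ otherwise. Thus $T$ measures the worst-case number of iterations per digit of accuracy.

**Remark 3.3.** For $k=1$ the algorithm is (2). Without inertia and with $\beta=1$, inequality (4) gives $d(\zeta_{n+1},S)^2\le d(\zeta_n,S)^2-2f_{i(n)}(\zeta_n)$. Summing over a cycle and using (C3) yields the familiar bound $T=O(\kappa)$ for fixed $m$.

**Theorem 3.4.** *Let $\alpha$ be given by (3).*

*(i) There are parameters, depending only on $m,k,\kappa$ and with $0<\beta<1$, such that under (C1) and (C2) the sequence $\{\zeta_n\}$ converges weakly to some $\zeta^*\in S$. If (C3) also holds, then*

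$$\|\zeta_n-\zeta^*\|\le(m\kappa)^C\exp\Big(-\frac{c\,n}{m\kappa^\alpha}\Big)R,\qquad R=\max_{-k\le l\le0}\|\zeta_l-P_S\zeta_0\|.$$

*(ii) Every choice of real parameters has $T\ge c\min\{\kappa,\,m\kappa^\alpha\}$. This remains true if the supremum defining $\rho$ is restricted to $\Sigma=\mathbb R^4$ and*

$$\Phi_i(x)=P_{\mathcal E_i}\big((1-1/\kappa)x\big),\qquad\mathcal E_i\ \text{closed and convex},\quad0\in\mathcal E_i.\tag{5}$$

*Consequently, for $\kappa\ge m^3$, the infimum of $T$ over all parameters is $\asymp m\kappa^{\alpha}$.*

**Theorem 3.5.** *Fix $m\ge3$ and consider scheme (2) as $\kappa\to\infty$.*

*(i) For each fixed $\lambda>m/2$ there are parameters with $\beta\asymp1-\mu\asymp\kappa^{-1/3}$ and $T=O(\kappa^{2/3})$. Here the constants depend on $m$ and $\lambda$.*

*(ii) Suppose the parameters satisfy $T=o(\kappa)$ along a sequence $\kappa\to\infty$, even if only on the families (5). Then $\beta\to0$, $\mu\to1$ and $\liminf\lambda\ge m/2$.*

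*In particular, $T\ge c(m)\kappa$ whenever $\lambda\le1$, or $\lambda=\mu$, or $\mu=0$.*

The proofs use the following notation. Put $p_n=\Phi_{i(n)}(\eta_n)$, $g_n=\eta_n-p_n$ and

$$A(w)=1-\sum_{l=1}^k\big((1-\beta)\mu_l+\beta\lambda_l\big)w^l,\qquad B(w)=1+(1-w)\sum_{l=1}^k\lambda_lw^{l-1}.$$

The algorithm then reads

$$\eta_n=(B\zeta)_n,\qquad\big((1-w)A\zeta\big)_{n+1}=-\beta g_n,\qquad p_n=\eta_n-g_n.\tag{6}$$

If $\beta\ne1$, every pair of real polynomials of degree at most $k$ with $A(0)=B(1)=1$ arises in this way. Define

$$H(w)=1+\frac{\beta wB(w)}{(1-w)A(w)},\qquad s=m\,\frac{1-w}{1+w}.\tag{7}$$

We parametrize the unit circle by $w=e^{-2\mathrm i\omega/m}$. There $w^m=e^{-2\mathrm i\omega}$ and $s=\mathrm it$, with $t=m\tan(\omega/m)$. For $1\le l<m/2$ put $t_l=m\tan(\pi l/m)$.

### Choice of the parameters

The constants $\gamma\in(0,1]$, $\Lambda>1$ and $\Gamma\ge1$ will be fixed in Lemma 3.6, depending only on $k$. After that, $\varepsilon>0$ is taken small. In the construction and in Lemma 3.6, $o(1)$ refers to $\varepsilon\to0$, uniformly in the other variables. Put

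$$J(t)=\varepsilon\,\Pi(t)\big(\Lambda_0+Q(t)\big),\qquad Q(t)=\sum_{a\in\mathcal A}\frac a{t^2+a^2},\qquad\delta=\min\mathcal A,$$

with the following data.

- **Case I ($m\le2k$).** Take $\mathcal A=\{\delta\}$ with $0<\delta\le\varepsilon$, $\Lambda_0=\Lambda$, and $\Pi(t)=\prod_{1\le l<m/2}\frac{1-t^2/t_l^2}{1+l^2t^2}$.
- **Case II ($k=1$, $m\ge3$).** Take $\mathcal A=\{\Gamma\varepsilon^2\}$, $\Lambda_0=\Lambda$ and $\Pi=1$.
- **Case III ($k\ge2$, $m>2k$).** Put $j=\lfloor(k+1)/2\rfloor\le k-1$ and $q=\Gamma\varepsilon^{2(k+1-j)}$. Take $\mathcal A=\{\Lambda\varepsilon q^l:0\le l\le j\}$, $\Lambda_0=0$, and $\Pi(t)=\prod_{l=1}^{k-1-j}(1+l^2t^2/\varepsilon)^{-1}$.

In Case I we fix $\varepsilon$ and let $\delta$ vary. In the other cases $\varepsilon$ varies and $\delta\asymp\varepsilon^{E_k}$. In each case we can therefore arrange that

$$\kappa\le\kappa_0:=\varepsilon/\delta^2\le C\kappa,\qquad1/\delta\asymp\kappa^\alpha.\tag{8}$$

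Let $\mathcal B$ be the set of $a>0$ such that $\mathrm ia$ is a pole of $\Pi$. The sets $\mathcal A$ and $\mathcal B$ are disjoint, lie in $[\delta,1]$, and together have at most $k$ elements. Partial fractions in $t^2$ give

$$J(t)=c_0+\sum_{a\in\mathcal A\cup\mathcal B}\frac{c_aa}{t^2+a^2},\qquad|c_0|\le C\varepsilon .$$

For $a\in\mathcal A$ we have $c_a=\varepsilon\Pi(\mathrm ia)=\varepsilon(1+o(1))$. For $a\in\mathcal B$ we have $a\ge\sqrt\varepsilon/k$ and $|Q(\mathrm ia)|\le C$, so $|c_a|\le C\varepsilon a$. Define

$$Z(s)=c_0+\sum_{a\in\mathcal A\cup\mathcal B}\frac{c_a}{s+a},\qquad H=\nu\Big(1+\frac{Z(s)}s\Big),\qquad\nu=\Big(1+\frac{Z(m)}m\Big)^{-1}=1+o(1).$$

Then $H=1$ at $w=0$. Since $Z(0)=J(0)\asymp\varepsilon/\delta$, we also have

$$H=\frac b2\,\frac{1+w}{1-w}+H_1,\qquad b=\frac{2\nu Z(0)}m\asymp\frac\varepsilon{m\delta},\qquad H_1=\nu\Big(1-\sum_{a\in\mathcal A\cup\mathcal B}\frac{c_a}{a(s+a)}\Big).\tag{9}$$

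Put $A(w)=\prod_{a\in\mathcal A\cup\mathcal B}\big(1-\frac{m-a}{m+a}w\big)$ and $\beta=bA(1)$. Since $(\delta/m)^k\le A(1)\le2\delta/m$, we get $(m\kappa)^{-C}\le\beta\le C\varepsilon<1$.

The function $(1-w)A(H-1)$ is a polynomial of degree at most $k+1$. It vanishes at $0$ and equals $\beta$ at $1$. Hence it equals $\beta wB(w)$, with $\deg B\le k$ and $B(1)=1$. This defines parameters for Algorithm 3.2 for which (7) holds.

For $0<a\le1$ define

$$L_a(w)=\frac{a(1-w^m)}{(1+a)-(1-a)w^m},\qquad M=L_1+\gamma\sum_{a\in\mathcal A}L_a,\qquad\widetilde M=\gamma\delta+M.$$

The identity $\frac{1-v}{1-\vartheta v}=\sum_{l\ge1}(1-\vartheta)\vartheta^{l-1}(1-v^l)$, with $\vartheta=\frac{1-a}{1+a}$, shows that

$$M(w)=\sum_{l\ge1}\upsilon_l(1-w^{ml}),\qquad\upsilon_l\ge0.\tag{10}$$

**Lemma 3.6.** *For suitable $\gamma,\Lambda,\Gamma$ and all small $\varepsilon$,*

$$\operatorname{Re}(\widetilde MH)\ge c\,\delta\Big(1+\frac\varepsilon{t^2+\delta^2}\Big)\qquad(|w|=1,\ w\ne1).$$

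*Proof.* By symmetry and continuity we may assume $0<\omega<m\pi/2$. With $\tau=\tan\omega$ we have

$$L_a=\frac{a\tau^2+\mathrm ia^2\tau}{a^2+\tau^2},\qquad Z(\mathrm it)=J-\mathrm itV,\qquad V=\sum_{a\in\mathcal A\cup\mathcal B}\frac{c_a}{t^2+a^2}.$$

The terms of $V$ with $a\in\mathcal B$ are $O(\sqrt\varepsilon)$. Therefore

$$\nu^{-1}\operatorname{Re}(\widetilde MH)=(1-V)\operatorname{Re}\widetilde M+\frac Jt\operatorname{Im}\widetilde M,\qquad V\le\frac14+\frac{(|\mathcal A|+o(1))\varepsilon}{t^2+\delta^2}.\tag{11}$$

*Low frequencies: $t^2\le8k\varepsilon$.* Here $\tau=t(1+o(1))$. Using $Q\ge\delta/(t^2+\delta^2)$, we get

$$\operatorname{Im}\widetilde M\ge(1-o(1))t,\qquad\frac{\operatorname{Re}\widetilde M}{t^2+\delta^2}\le1+o(1)+3\gamma Q.$$

So the first expression in (11) is at least

$$\tfrac34\gamma\delta+\varepsilon\Big[(1-o(1))\,\Pi\,(\Lambda_0+Q)-(|\mathcal A|+o(1))(1+3\gamma Q)\Big].$$

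It suffices to bound the bracket below by $cQ$.

In Cases I and II, $\Pi=1+o(1)$ and $|\mathcal A|=1$. Take $\gamma=1/6$ and any fixed $\Lambda>1$, say $\Lambda=2$. The bracket is then at least $Q/3$.

In Case III, $\Pi\ge\Pi_0:=(1+8k^3)^{-k}$, and the term $a=\Lambda\varepsilon$ gives $Q\ge\Lambda/(9k)$. Take $\gamma=\Pi_0/(32k)$ and $\Lambda=9k/\gamma$. Then $1\le\gamma Q$, and the bracket is at least $(\Pi_0/2-8k\gamma)Q=\Pi_0Q/4$.

*High frequencies: $t^2>8k\varepsilon$.* Here $V\le1/2$, and $\operatorname{Re}\widetilde M\ge\gamma\delta$. It suffices to prove

$$\frac Jt\operatorname{Im}\widetilde M\ge-\frac14\operatorname{Re}\widetilde M.\tag{12}$$

For $\omega\le\pi/2$ the left side is nonnegative. Let $\omega>\pi/2$, so that $t>1$, and put $y=|\sin\omega|$. Then

$$|\operatorname{Im}\widetilde M|\le(k+1)y,\qquad\operatorname{Re}\widetilde M\ge y^2+\gamma\delta+\gamma\sum_{a\in\mathcal A}\frac{ay^2}{a^2+y^2}.$$

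In Case I, $\Pi(t)/t$ is a smooth function of $\omega\in[\pi/2,m\pi/2]$ that vanishes at every multiple of $\pi$ in this interval. As $m\le 2k$, this gives $|J|/t\le C\varepsilon y$. So (12) holds for small $\varepsilon$.

In Case II, $|J|/t\le(\Lambda+1)\varepsilon$ and $\operatorname{Re}\widetilde M\ge2y\sqrt{\gamma\delta}=2y\varepsilon\sqrt{\gamma\Gamma}$. So (12) holds for large $\Gamma$.

In Case III, $|J|/t\le k\Lambda\varepsilon^{k+1-j}=k\Lambda\sqrt{q/\Gamma}$. We claim that $\operatorname{Re}\widetilde M\ge\frac\gamma2\sqrt q\,y$. This is clear if $y\le\delta$ or $y\ge\sqrt q$. Otherwise $\delta<y<\sqrt q\le\Lambda\varepsilon$, so some $a\in\mathcal A$ satisfies $\sqrt q\le y/a\le1/\sqrt q$. For this $a$ we have $ay/(a^2+y^2)\ge\sqrt q/2$, which proves the claim. Again (12) holds for large $\Gamma$. □

To obtain a rate we move this inequality to a larger circle. Put

$$\Psi=\gamma\delta H_1+MH,\qquad\Delta=m|1-w|+\delta,\qquad\chi=1+\varepsilon/\Delta^2,\qquad\mathbb D=\{|w|\le1+\delta/(8m)\}.$$

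**Lemma 3.7.** *The functions $1/A$, $M$, $H_1$, $\Psi$ and $(1-w^l)H$ are analytic near $\mathbb D$. On $\mathbb D$ we have $|1/A|\le(m\kappa)^C$ and*

$$|M|\le C\min\{1,m|1-w|\},\quad|H_1-b/2|^2\le C\kappa_0\chi,\quad|(1-w^l)H|^2\le C\chi\quad(0\le l<m).\tag{13}$$

*Moreover, there is $c_1>0$, depending only on $k$, such that $\operatorname{Re}\Psi\ge c\delta\chi$ for $1\le|w|\le1+c_1\delta/m$.*

*Proof.* Primes denote derivatives in $w$. For $a\in[\delta,1]$,

$$\frac1{s+a}=\frac{1+w}{(m-a)(1-w)+2a}.$$

On $\mathbb D$ the denominator has real part at least $a$, and hence modulus at least $c\Delta$. This gives the bound on $1/A$, and also

$$|Z|\le C\varepsilon\Big(1+\frac1\Delta\Big),\quad|Z'|\le\frac{Cm\varepsilon}{\Delta^2},\quad|H_1|+b\le C\Big(1+\frac\varepsilon{\delta\Delta}\Big),\quad|H_1'|\le\frac{Cm\varepsilon}{\delta\Delta^2}.$$

The denominator of $L_a$ also has modulus at least $a$ on $\mathbb D$. Hence $|L_a|\le|1-w^m|$ and $|L_a'|\le Cm$. Since $|1-w^l|\le C\min\{1,m|1-w|\}$ for $l\le m$, we obtain (13).

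Write $MH=\nu(M+YZ)$ with $Y=M/s$. Then $|Y|\le C$ on $\mathbb D$. Also $|Y'|\le Cm/\Delta$: this follows from the quotient rule when $m|1-w|\ge\delta/16$, and from Cauchy's estimate otherwise. Thus $|\Psi'|\le Cm\chi$ on $\mathbb D$.

On the unit circle $\frac{1+w}{1-w}$ is imaginary and $\Delta\ge\min\{|t|,1\}+\delta$. So Lemma 3.6 gives $\operatorname{Re}\Psi=\operatorname{Re}(\widetilde MH)\ge c\delta\chi$ there. Along a radial segment of length at most $\delta/(8m)$, the function $\chi$ changes by a bounded factor. Integrating $\Psi'$ along such a segment proves the last claim. □

### The upper bound

*Proof of Theorem 3.4(i).* Translate so that $P_S\zeta_0=0$, and let $K$ denote quantities bounded by $(m\kappa)^C$. Set $\zeta_n=0$ for $n<-k$, and define $\eta_n,g_n,p_n$ for $n<0$ by (6). These vectors vanish for $n<-k-1$ and have norm at most $KR$. Now $p=-Hg$ on all of $\mathbb Z$.

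Put $x_n=-b\sum_{l\le n}g_l$. By (9),

$$p_n=\tfrac12(x_n+x_{n-1})-(H_1g)_n,\qquad x-p=(H_1-b/2)g.\tag{14}$$

Let $\psi_n=h_{i(n)}(p_n)$ for $n\ge0$, and $\psi_n=0$ for $n<0$. For $n\ge0$ and $y\in S$, inequality (4) gives $\psi_n\le\langle g_n,p_n-y\rangle$. By (14) this is

$$\frac{\|x_n-y\|^2-\|x_{n-1}-y\|^2}{2b}+\psi_n+\langle g_n,(H_1g)_n\rangle\le0.\tag{15}$$

Taking $y=P_Sx_{n-1}$ shows that (15) also holds with the numerator $d_n^2-d_{n-1}^2$, where $d_n=d(x_n,S)$.

Let $p^-$ agree with $p$ at negative indices and vanish elsewhere. The same mapping is used at times $n$ and $n-ml$. Apply (4) with $y=p_{n-ml}$ if $n\ge ml$, and with $y=0$ otherwise. Summing with the weights in (10) gives $(M\psi)_n\le\langle g_n,(M(p-p^-))_n\rangle$, that is,

$$(M\psi)_n+\langle g_n,(MHg)_n\rangle\le-\langle g_n,(Mp^-)_n\rangle\qquad(n\ge0).\tag{16}$$

Let $r=1+c_2\delta/m$ with $0\le c_2\le\min\{c_1,1/24\}$, so that $r^2\in\mathbb D$. Fix $\bar n\ge m$, let $\mathfrak m$ be the measure of Lemma 2.2 for $g$, and put

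$$\mathcal P=\sum_{n=0}^{\bar n}r^{2n}\psi_n,\qquad\mathcal G=\int\chi\,d\mathfrak m\ge\sum_{n\le\bar n}r^{2n}\|g_n\|^2 .$$

Since $\psi_n\ge0$, (10) and (13) give $\sum_{n=0}^{\bar n}r^{2n}(M\psi)_n\ge M(r^2)\mathcal P\ge-Cc_2\delta\mathcal P$.

Add (16) to $\gamma\delta$ times the distance form of (15), multiply by $r^{2n}$, and sum over $0\le n\le\bar n$. The terms with negative indices needed to apply Lemma 2.2 total at most $KR^2$. By Lemma 3.7 and the Cauchy–Schwarz inequality,

$$(\gamma-Cc_2)\delta\,\mathcal P+c\delta\,\mathcal G\le\frac{\gamma\delta(r^2-1)}{2b}\sum_{n=0}^{\bar n}r^{2n}d_n^2+KR\sqrt{\mathcal G}+KR^2.\tag{17}$$

First take $c_2=0$, so that $r=1$. Then (17) gives $\sum\|g_n\|^2<\infty$. The sequences $H_1g$, $\eta-x$ and

$$\zeta-x=\frac{b-\beta w/A}{1-w}\,g$$

are obtained from $g$ by functions analytic near the closed unit disc. Hence they are square summable. By (15), $\|x_n-y\|$ converges for each $y\in S$. Moreover $x_{n+1}-x_n\to0$ and $x_n-\Phi_{i(n)}(x_n)\to0$, so $x_n-\Phi_i(x_n)\to0$ for each $i$. By Lemma 2.1, $\{x_n\}$ and $\{\zeta_n\}$ converge weakly to some $\zeta^*\in S$.

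Now assume (C3). Each $n\in[0,\bar n]$ belongs to a block of $m$ consecutive indices in $[0,\bar n]$. Since $f_{i(n')}(p_n)\le\psi_{n'}+\frac12\|p_n-p_{n'}\|^2$, we have

$$d(p_n,S)^2\le\frac\kappa m\sum_{0\le n'\le\bar n,\ |n'-n|<m}\big(2\psi_{n'}+\|p_n-p_{n'}\|^2\big).$$

Sum this with the weights $r^{2n}$, noting that $r^{m}\le C$. By (13), (14) and Lemma 2.2,

$$\sum_{n=0}^{\bar n}r^{2n}d_n^2\le C\kappa_0(\mathcal P+\mathcal G).$$

By (8) and (9), the coefficient of this sum in (17) is at most $Cc_2\delta/\kappa_0$. For a small constant $c_2>0$ the whole term is absorbed by the left side. Hence $\mathcal G\le KR^2$, uniformly in $\bar n$.

Finally, $\zeta_{n+1}-\zeta_n=-\beta(A^{-1}g)_n$. So Lemmas 2.2 and 3.7 give $\|\zeta_{n+1}-\zeta_n\|\le KRr^{-n}$. Summing the tail and using (8) completes the proof. □

### The lower bound

Put $\sigma=1/\kappa$. The mapping (5) is the proximal mapping of $\iota_{\mathcal E_i}+\frac\sigma{2(1-\sigma)}\|\cdot\|^2$, whose envelope is at least $\frac\sigma2\|x\|^2$. So these families satisfy Condition 3.1 with $S=\{0\}$.

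Consider arbitrary real parameters. From now on $\rho$ and $T$ refer to the families (5) in $\mathbb R^4=\mathbb C^2$, and we may assume $\rho<1$. Put

$$P_\tau(w)=(1-w)A(w)+\tau\beta wB(w).$$

The choices $\mathcal E_i=\Sigma$ and $\mathcal E_i=\{0\}$ turn (6) into the linear recurrences $P_\sigma\zeta=0$ and $P_1\zeta=0$. Hence each of $P_\sigma$ and $P_1$ has the form $\prod_{l=1}^{k+1}(1-z_lw)$ with $|z_l|\le\rho$. In particular $\beta=P_1(1)>0$.

The function $\Upsilon=P_1/P_\sigma$ has no zero or pole in the closed unit disc, and

$$\Upsilon(0)=1,\qquad\Upsilon(1)=\kappa.\tag{18}$$

Define $\Theta(\omega)=-\operatorname{Im}\log\Upsilon(e^{-2\mathrm i\omega/m})$, where $\log\Upsilon(0)=0$. This function is continuous, odd and $m\pi$-periodic.

**Lemma 3.8.** *The following hold.*

- *(a) $|\Theta(\omega)|<\pi$ for all $\omega$.*
- *(b) $|\Theta(\omega)-\Theta(\omega+\pi l)|<\pi$ for all $\omega$ and all integers $l$.*
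- *(c) $\Theta(\omega)<\pi-\omega$ for $\omega\in\{\pi/2,\pi/3,\pi/4,\dots\}$.*

*Proof.* Let $|w_1|=|w_2|=1$ and $w_1^m=w_2^m=v$. Let $a_1,a_2\ge0$ be not both zero, and put $\Xi=a_1\Upsilon(w_1)+a_2\Upsilon(w_2)$. We first show that the following is impossible:

$$\operatorname{Re}\Xi\le0\quad\text{and}\quad\operatorname{Re}\big(\Xi(1-v^l)\big)\le0\quad\forall l\in\mathbb Z.\tag{19}$$

Suppose (19) holds. For $n\in\mathbb Z$ put

$$\zeta_n=\Big(\sqrt{a_j}\,\frac{\beta w_j}{P_\sigma(w_j)}\,w_j^{-n}\Big)_{j=1,2},$$

and define $\eta_n,g_n,p_n$ by (6). Substitution gives

$$p_n=\big(\sqrt{a_j}\,\Upsilon(w_j)w_j^{-n}\big)_j,\qquad q_n:=(1-\sigma)\eta_n-p_n=-\big(\sqrt{a_j}\,w_j^{-n}\big)_j.$$

Thus (19) says that $\langle q_n,0-p_n\rangle\le0$ and $\langle q_n,p_{n-ml}-p_n\rangle\le0$. Let $\mathcal E_i$ be the closed convex hull of $0$ and the points $p_n$ with $i(n)=i$. Then $p_n=P_{\mathcal E_{i(n)}}((1-\sigma)\eta_n)$. So $\{\zeta_n\}$ is an orbit of the algorithm with constant nonzero norm, contradicting $\rho<1$.

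(a) If $\Theta=\pm\pi$ somewhere, then $\Upsilon(w_1)<0$ at the corresponding point, and (19) holds with $a_2=0$. The claim follows from $\Theta(0)=0$ and continuity.

(b) If the difference equals $\pm\pi$ somewhere, we can make $\Xi=0$. So the difference omits $\pm\pi$. It is continuous and has mean zero over a period, which proves the claim.

(c) For these $\omega$ and $v=e^{-2\mathrm i\omega}$, every nonzero $1-v^l$ has argument at most $\pi/2-\omega$ in absolute value. If $\pi-\omega\le\Theta(\omega)<\pi$, then $-\Upsilon$ has argument in $(0,\omega]$ at the corresponding point. So (19) holds with $a_2=0$. □

*Proof of Theorem 3.4(ii).* **Step 1: counting zeros.** Substitute $w=\frac{m-s}{m+s}$, and put $N(s)=(m+s)^{k+1}P_1$ and $D(s)=(m+s)^{k+1}P_\sigma$. These real polynomials have degree $k+1$. Their zeros are $-\xi$, where $\xi=m\frac{1-z_l}{1+z_l}$. Thus

$$\operatorname{Re}\xi>0,\qquad|\xi|\ge e^{-U},\qquad\text{where }e^U=2T/m.$$

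Put $\mathfrak e(u)=n_D(u)-n_N(u)$, which vanishes for $u<-U$. The ratio $|m+\xi|/|\xi|$ lies between $\max\{1,m/|\xi|\}$ and twice that number. Therefore (18) gives

$$\log\kappa=\int_{-U}^{\log m}\mathfrak e(u)\,du+O(1).\tag{20}$$

Let $W(s)=D(s)N(-s)$, and let $W_o$ be its odd part. For $0<\omega<m\pi/2$ we regard $\Theta$ also as a function of $u=\log t$. Since $W(\mathrm it)$ has argument $\Theta$, we have $|\sin\Theta|=|W_o(\mathrm it)/W(\mathrm it)|$. The polynomial $W_o$ is nonzero, because $\Upsilon$ is not constant.

Define $F=W^*-W_o^*$. By Lemma 2.3,

$$F\ge-C,\qquad F'=n_D+n_N-n_{W_o}.$$

The number $n_{W_o}$ is always odd and at most $2k+1$.

Call $u$ *generic* if $|u|\ge C_0$ and $|u-\log|\xi||\ge C_0$ for every zero $\xi$ of $WW_o$. Here $C_0$ is a large constant depending only on $k$. The nongeneric points have total length at most $C$. If $u$ is generic, then throughout $[u-1,u+1]$,

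$$\Big|\Theta-\frac\pi2\mathfrak e(u)\Big|\le\frac\pi8,\qquad|\sin\Theta|\asymp e^{-F(u)}.\tag{21}$$

The second statement is Lemma 2.3. For the first, a zero $-\xi$ contributes $\arg(\xi+\mathrm it)-\arg\xi$ to the argument of $D$ or $N$. This is close to $0$ when $|\xi|\gg t$, and close to $\pi/2-\arg\xi$ when $|\xi|\ll t$. The terms $\arg\xi$ cancel in conjugate pairs.

By Lemma 3.8(a) and (21), $\mathfrak e\le2$ at generic points. Also $F\le C$ at generic points where $\mathfrak e=1$.

**Step 2: the range $u>0$.** Suppose some generic $u\in(0,\log m]$ has $\mathfrak e(u)\ge1$. Then $\Theta\ge3\pi/8$ on $[u-1,u]$. For large $C_0$ this corresponds to an $\omega$-interval of length at least $\pi$. Oddness and Lemma 3.8(b) then give $\Theta<5\pi/8$ everywhere. So $\mathfrak e\le1$ at all generic points, and (20) gives $T\ge c\kappa$.

We may therefore assume that there is no such $u$. If $U\le0$, then (20) gives $\kappa\le C\le CT$. If $U>0$, it gives

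$$\log\kappa\le2U-\ell+C,\qquad\ell:=\int_{-U}^0(2-\mathfrak e)\,du\ge-C.\tag{22}$$

Hence $T\ge cm\sqrt\kappa$, which settles the case $m\le2k$. For $m>2k$ it remains to prove

$$U\le E_k\ell+C.\tag{23}$$

Indeed, (22) and (23) give $\log\kappa\le(2-1/E_k)U+C$, which is $T\ge cm\kappa^\alpha$.

**Step 3: the set where $\mathfrak e=2$.** Let $X$ be the compact set of generic $u<0$ with $\mathfrak e(u)=2$, and let $|X|$ be its length. If $X$ is empty, then $\ell\ge U-C$ and (23) holds. Assume it is not empty.

For $u\in X$, (21) gives $\pi-\Theta\asymp e^{-F(u)}$ on $[u-1,u+1]$. This interval contains a frequency $\omega\asymp e^u$ of the form in Lemma 3.8(c). Hence

$$F(u)\le-u+C\qquad(u\in X).\tag{24}$$

Let $u_0=\max X$, and let $u_1$ be the largest generic point of $[u_0,0]$ with $\mathfrak e\ge1$. Put

$$x_0=-u_1,\qquad x_1=u_1-u_0,\qquad y=\big|[-U,u_0]\setminus X\big|,\qquad F_0=F(u_0).$$

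The definitions and (24) give

$$U=|X|+x_0+x_1+y,\qquad\ell\ge2x_0+x_1+y-C,\qquad F_0\le x_0+x_1+C.\tag{25}$$

Either $u_1=u_0$, or $\mathfrak e(u_1)=1$ and $F(u_1)\le C$. In both cases $F(u_1)\le\min\{F_0,x_0\}+C$.

Write $n_{W_o}(u_0)=2j+1$, where $0\le j\le k$. On $[u_0,0]$ we have $F'\le2k-2j+1$. Therefore

$$\phi:=F(0)\le\min\{F_0,x_0\}+(2k-2j+1)x_0+C.\tag{26}$$

Split $(-\infty,u_0]$ into intervals $I_0,\dots,I_j$, some possibly empty, with $n_{W_o}=2l+1$ on $I_l$. On each of them $F$ is convex, so it has a decreasing part followed by an increasing part.

On $X$ the number $n_D+n_N$ is even and at least $2$. Hence $|F'|\ge1$ on $X$, and $X$ meets only the increasing part of $I_0$. In any one monotone part, the length of the portion of $X$ is at most the oscillation of $F$ over that portion.

If $j=0$, this gives $|X|\le F_0+C$. By (25), $U\le2\ell+C$, and (23) holds. From now on $j\ge1$.

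**Step 4: the constraint from cyclic control.** We claim that

$$F\le\phi+C\quad\text{on }X.\tag{27}$$

The polynomial $W_o$ is a constant times $s\prod(s^2-\xi^2)$, with at most $k$ quadratic factors. Since $j\ge1$, one factor has $|\xi|\le1$. Since $m>2k$, the numbers $t_1,\dots,t_k$ lie in $[\pi,C]$ and are at least $\pi$ apart. So some $t_l$ is at distance at least $\pi/2$ from every $|\xi|$.

For $|t-t_l|\le1$ it follows that $|W_o(\mathrm it)|\ge ce^{W_o^*(0)}$ and $|W(\mathrm it)|\le Ce^{W^*(0)}$. Thus $|\Theta|\ge ce^{-\phi}$ on an interval $|\omega-\pi l|\le c'$, and $\Theta$ has constant sign there. The constant $c'$ does not depend on $C_0$, so we may assume $e^{-C_0}\le c'$.

Let $\omega$ correspond to a point of $X$. Then $0<\omega\le c'$. One of the numbers $\Theta(\omega+\pi l)$ and $\Theta(\omega-\pi l)=-\Theta(\pi l-\omega)$ is at most $-ce^{-\phi}$. Lemma 3.8(b) gives $\pi-\Theta(\omega)\ge ce^{-\phi}$, which proves (27).

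**Step 5: proof of (23).** Let $k\ge2$. On the increasing part of $I_j$ we have $F\le F_0$. The set $X$ meets at most $2j$ other monotone parts. So (27) gives $|X|\le2j\phi+F_0+C$. By (26), $\phi\le2(k+1-j)x_0+C$. Now (25) yields

$$U\le\big(2j(k+1-j)+1\big)\,2x_0+2x_1+y+C\le E_k(2x_0+x_1+y)+C\le E_k\ell+C.$$

Let $k=1$. Then $j=1$, and $n_D=2$, $n_N=0$ on $X$. So $F'(u_0)=-1$, and $F$ decreases on all of $I_1$ to the value $F_0$. By (27) and (26),

$$|X|\le\phi+(\phi-F_0)+C\le F_0+2x_0+C.$$

Hence (25) gives $U\le4x_0+2x_1+y+C\le2\ell+C$. This proves (23) and part (ii).

The last assertion of the theorem follows because $\alpha\le2/3$, so that $m\kappa^\alpha\le\kappa$ when $\kappa\ge m^3$. □

*Proof of Theorem 3.5.* Put $\theta=(1-\beta)\mu+\beta\lambda$, so that $A(w)=1-\theta w$.

(i) In Case II we have $Z=\varepsilon(\Lambda+\frac1{s+\delta})$ and $H-1=\nu(Z(s)/s-Z(m)/m)$. By (7), the zeros of $H-1$ are $s=m$ and $s=-m/(1+2\lambda)$. Comparing the product of the zeros gives

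$$1+2\lambda=\frac{m\Lambda+m/(m+\delta)}{1+\Lambda\delta}.$$

So a prescribed $\lambda>m/2$ is obtained with $\Lambda=2\lambda/m+o(1)$. The proof of Theorem 3.4(i) in Case II is uniform for $\Lambda$ in a compact subset of $(1,\infty)$. Hence $T=O(\kappa^{2/3})$.

Moreover $\beta\asymp\varepsilon\asymp\kappa^{-1/3}$ and $1-\theta\asymp\varepsilon^2$. The identity $(1-\beta)(1-\mu)=1-\theta+\beta(\lambda-1)$ gives $1-\mu\asymp\kappa^{-1/3}$.

(ii) With $z=s/m$, direct expansion gives

$$m^{-2}N=\beta+n_1z+n_2z^2,\qquad m^{-2}D=\sigma\beta+d_1z+d_2z^2,$$

$$n_1=2(1-\theta)+2\beta\lambda,\qquad d_1=2(1-\theta)+2\sigma\beta\lambda.$$

In each polynomial the coefficients sum to $4$. They are positive, since the zeros lie in the open left half-plane. The zeros in $z$ have modulus at least $1/(2T)$, so $d_1\le4T\sigma\beta$ and $d_2\le4T^2\sigma\beta$. As $T\sigma\to0$, we obtain in turn

$$d_1=o(\beta),\qquad d_2\to4,\qquad\sigma=o(\beta).$$

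Put $x=\tan(\omega/m)$. Then $\Theta=\arg D-\arg N$ at $z=\mathrm ix$, with both arguments in $(0,\pi)$. For $\sigma\beta\ll x^2<\beta/4$ it follows that

$$\pi-\Theta(\omega)\le\frac{n_1x}{\beta-4x^2}+\frac{d_1}x.\tag{28}$$

First choose $x$ with $d_1+\sqrt{\sigma\beta}\ll x\ll\beta$. Then $\omega\to0$ and $\Theta(\omega)\to\pi$. By Lemma 3.8(b) and oddness, $\limsup\Theta(\pi-\omega)\le0$. At the frequency $\pi-\omega$ we have $z\to\mathrm i\tan(\pi/m)$, which is finite because $m\ge3$. There $\arg D\to\pi$, and so $\arg N\to\pi$. This forces $n_1\to0$. Since $n_1-d_1=2(1-\sigma)\beta\lambda$, we get $\beta\lambda\to0$ and $\theta\to1$.

Next fix a small $a>0$, and choose $\omega$ as in Lemma 3.8(c) with $a\sqrt\beta/3\le x\le a\sqrt\beta$. Then (28) gives

$$m\,\frac{\arctan2a}{2a}\le\frac\omega x\le\frac{2(1-\sigma)\lambda}{1-4a^2}+o(1).$$

Taking the lower limit and then letting $a\to0$ gives $\liminf\lambda\ge m/2$. Hence $\beta\to0$ and $\mu=(\theta-\beta\lambda)/(1-\beta)\to1$.

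These limits are incompatible with each of $\lambda\le1$, $\lambda=\mu$ and $\mu=0$. Since $T\ge1$, any sequence with $T/\kappa\to0$ has $\kappa\to\infty$. This proves the last assertion. □

## 4. Examples

The first example lists problems covered by the upper bound. The second relates the lower bound to the algorithm of [15]. The third shows why the mappings cannot be merely nonexpansive.

**Example 4.1.** Let $\Phi_i=P_{\mathcal E_i}$ for closed convex sets with nonempty intersection $S$. Then (C3) is the linear regularity condition

$$d(x,S)^2\le\frac\kappa m\sum_{i=1}^md(x,\mathcal E_i)^2.$$

By Theorem 3.4(i), the error falls below $\epsilon R$, for $0<\epsilon<1$, after $O(\kappa^\alpha\log(m\kappa/\epsilon))$ cycles. The first exponents are as follows.

| Depth $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Largest $m$ with $\alpha=1/2$ | 2 | 4 | 6 | 8 | 10 |
| $\alpha$ for all larger $m$ | $2/3$ | $5/9$ | $9/17$ | $13/25$ | $19/37$ |

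Under (C2) and (C3), the same bound holds in two further settings.

- *Gradient steps.* Let $\Phi_i=I-\nabla f_i$, where $f_i\ge0$ is convex with $1$-Lipschitz gradient. This is a proximal mapping with envelope $f_i$ [3].
- *Systems of variational inequalities with convex potentials.* Let $h_i=\varphi_i-\min_{\mathcal E_i}\varphi_i+\iota_{\mathcal E_i}$, with $\varphi_i$ convex and differentiable. Then $S=\bigcap_iVI(\mathcal E_i,\nabla\varphi_i)$.

**Example 4.2.** In Algorithm 3.2 of [15], take $\mathcal E=\Sigma$, $G=I$, $\Phi_i=P_{\mathcal E_i}$ and $\nu_n=0$. For a small initial step size $\varsigma$, the step size remains constant, and the extragradient step returns $(1-\varsigma+\varsigma^2)\eta_n$. With constant $\beta_n$ and $\lambda_n$, that algorithm is exactly (2) for the mappings (5), with $1/\kappa=\varsigma-\varsigma^2$.

By Theorem 3.5, for fixed $m\ge3$ the restriction $\lambda_n\le1$ of [15] forces order $\kappa$ on these problems in the worst case. Any fixed $\lambda>m/2$ permits order $\kappa^{2/3}$.

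**Example 4.3.** Let $\Sigma=\mathbb C$ and $\Phi_i(x)=zx$ for all $i$, where $|z|\le1-1/\kappa$. Suppose Algorithm 3.2 converges with rate at most $\rho\in(0,1)$ for all such $z$. Then $P_1-z\beta wB$ has no zero in $|w|<1/\rho$.

Hence $\beta wB/P_1$ is analytic in that disc, with modulus below $(1-1/\kappa)^{-1}$. It vanishes at $0$ and equals $1$ at $1$. The Schwarz lemma gives $\rho\ge1-1/\kappa$. So no depth $k$ accelerates on this class, in agreement with the known lower bound for contractions [13].

## Conclusion

For cyclic families of proximal mappings with a common fixed point and quadratic growth, we have determined the optimal order of double inertial methods with constant parameters, for every family size $m\ge2$, every depth $k\ge1$ and every $\kappa\ge m^3$. With three or more mappings, the second inertial term lowers the exponent of $\kappa$ from $1$ to $2/3$. Each further increase in depth lowers it again, until it reaches $1/2$ at $2k\ge m$. The optimal order for $\kappa<m^3$, and the question whether the same lower bounds hold for projections alone, are not settled here.
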